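# The Price of Retraining in Bayesian Optimisation with Variational Autoencoders and Deep Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation (BO) with a variational autoencoder (VAE) alternates between searching a latent space and retraining it. The analysis of Grosnit et al. (2021) pays for a new search after every retraining, although their algorithm carries its data into the new space. We determine how much this carried data is worth. We assume Gaussian noise, latent objectives of bounded squared exponential kernel norm on $[0,1]^d$ with $d\ge2$, and otherwise arbitrary decoders that recover the maximiser and an archive of earlier structures. The optimiser treats the VAE as a black box and evaluates only through the current decoder. For budget $B$, $L\le\sqrt B$ epochs and an archive growing evenly to $N$ structures, the minimax regret is $\tilde\Theta(\sqrt B+\sqrt{LB}\,N^{-2/(d+2)}+U)$, where $U$ is the accumulated recovery error. If the archive is the evaluated data and the recovery errors form a fixed, non-zero, summable sequence, the best regret exponent over all retraining periods is $\max\{\frac12,\frac23\cdot\frac d{d+2}\}$, compared with $\frac23$ from the earlier analysis. For $d\ge6$ this exponent is unchanged when metric learning sorts the archive by its true objective values.

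## 1 Introduction

VAEs allow BO to operate on molecules, expressions and other structured inputs through a continuous latent space [2]. Successful methods retrain the VAE as labels arrive [1, 3, 4]. Retraining can bring good structures within the decoder's reach, but it also changes the coordinates in which the optimiser has been learning.

Grosnit et al. [1] combine retraining with deep metric learning (DML) and give a sublinear regret guarantee. They split the budget $B$ into $L$ epochs of $q$ evaluations, and assume that the decoder of epoch $\ell$ can produce the maximiser with probability $1-\Upsilon(\ell)$. The estimate derived in their proof is

$$\tilde O\big(\sqrt{LB}+U\big),\qquad U=q\sum_{\ell\le L}\Upsilon(\ell).\tag{1}$$

For summable $\Upsilon$, their choice $q=B^{2/3}$ balances the two terms at $\tilde O(B^{2/3})$.

The first term of (1) is the cost of $L$ unrelated searches, and there are reasons to expect better. The objective and its maximiser never change. Old data are re-encoded after each retraining, so a good structure need not be lost. DML even arranges these data by their objective values. One might hope that accurate re-encoding and accurate DML restore the $\sqrt B$ regret of ordinary BO.

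We show that the possible gain depends on the latent dimension and tends to zero in the exponent as that dimension grows. In the protocol of Section 2, where evaluations pass through the current decoder and the trainer is worst-case subject to the assumptions, our contributions are:

1. A lower bound on the cost of retraining. It holds even if the maximiser and the archive are recovered exactly and the archive is sorted by its true values.
2. An algorithm that divides the first term of (1) by $N^{2/(d+2)}$, down to $\sqrt B$, where $N$ is the archive size. This is optimal up to logarithms whenever $L\le q$.
3. The best exponent over all retraining periods. If the evaluated data are archived and $\Upsilon$ is fixed, non-zero and summable, $\frac23$ can be lowered to $\max\{\frac12,\frac23\cdot\frac d{d+2}\}$ and no further.

## 2 Background

### 2.1 BO with a Retrained VAE

Let $f:\mathcal X\to[-1,1]$ have a maximiser $x^\star$. The latent search space is $\mathcal Z=[0,1]^d$ with $d\ge2$, and $B=Lq$. The *archive* is a list of structures, initially empty, that the VAE is asked to preserve. Epoch $\ell=1,\dots,L$ has three steps.

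1. A *trainer* chooses a decoder $g_\ell(\cdot\mid z)$ and publishes a code $e_\ell(x)\in\mathcal Z$ for each archive entry $x$. It may use $f$, the whole past and its own randomness.
2. For $t=1,\dots,q$, the *optimiser* chooses $z_{\ell,t}\in\mathcal Z$ and observes $f(x)+\xi$. Here $x\sim g_\ell(\cdot\mid z_{\ell,t})$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent noise with $\sigma>0$.
3. The optimiser adds at most $m$ entries to the archive. Each is a structure evaluated in this epoch, or an unevaluated sample from $g_\ell(\cdot\mid z)$ at a point $z$ of its choice.

The optimiser may be randomised, and it sees labels and codes. Theorem 1 also covers richer access. We put $N=Lm$. Re-encoding all evaluated data, as in [1], corresponds to $m=q$ and $N=B$. Larger $m$ allows semi-supervised retraining on generated structures.

With $F_\ell(z)=\mathbb E_{x\sim g_\ell(\cdot\mid z)}f(x)$, the regret of [1] is

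$$\mathrm{Reg}=\sum_{\ell=1}^L\sum_{t=1}^q\big(f(x^\star)-F_\ell(z_{\ell,t})\big).$$

### 2.2 Domain Recovery & Alignment

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-|z-\tilde z|^2/2\lambda^2)$ on $\mathcal Z$. Fix $A>0$ and a non-increasing $\Upsilon:\mathbb N\to[0,1]$. The optimiser knows all parameters. The following hold almost surely in every epoch.

**Assumption 1 (smoothness).** $\|F_\ell\|_{\mathcal H}\le A$.

**Assumption 2 (domain recovery).** Some $z\in\mathcal Z$ has $g_\ell(\{x^\star\}\mid z)\ge1-\Upsilon(\ell)$.

**Assumption 3 (alignment).** Every archive entry $x$ has $g_\ell(\{x\}\mid e_\ell(x))\ge1-\Upsilon(\ell)$.

The first two come from [1], whose initial epochs without recovery correspond to $\Upsilon(\ell)=1$. The third is ours and can only help the optimiser. We do not impose the bounds on the posterior variance and noise magnitude that [1] uses to analyse expected improvement.

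### 2.3 Ideal Deep Metric Learning

Fix any $\delta\in(0,\frac12]$. A trainer is *sorting* if, in each epoch, the codes have the form $e_\ell(x)=\tau(x)\cdot(1,\dots,1)$ and there is a scale $b>0$ such that

$$(1-\delta)\,b\,\big(\tau(\tilde x)-\tau(x)\big)\le f(x)-f(\tilde x)\le(1+\delta)\,b\,\big(\tau(\tilde x)-\tau(x)\big)$$

for all archive entries with $\tau(x)\le\tau(\tilde x)$. The archive then lies on a line in the order of its noise-free values. The log-ratio loss used in [1] is at most $\log^2\frac{1+\delta}{1-\delta}$ on every triplet of codes with distinct values.

## 3 Regret of BO with VAEs and DML

Put

$$\rho=N^{2/(d+2)},\qquad \Gamma=\frac{\sqrt{LB}}{\rho}=\frac{B}{\rho\sqrt q},\qquad \Lambda=\log(4BN).$$

Positive constants $c,C$ depend only on $d,\sigma,\lambda,A,\delta$ and may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C\Lambda^C$.

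### 3.1 A Lower Bound

**Theorem 1.** *Let $d\ge2$ and $L,q,m\ge1$. There are an objective and a sorting trainer, satisfying Assumptions 1–3 with $\Upsilon\equiv0$, against which every optimiser has*

$$\mathbb E\,\mathrm{Reg}\ \ge\ \frac c\Lambda\,\min\{\Gamma,\ B/\rho^2\}.$$

*With a random objective, the same bound holds if the optimiser also sees decoded structures and makes any finite number of free calls to all encoders and decoders trained so far, provided that it evaluates and archives only outputs of the current decoder.*

The minimum equals $\Gamma$ when $q\ge\rho^2$. The proof is in Appendix A.

**The Construction:** Each retraining moves the code of $x^\star$ to a new random position. The latent objective has constant curvature in two directions and curvature about $q^{-1/2}$ in the others. One epoch is too short to learn the flat directions. In the two steep directions, the chance of hitting a small disc grows at most linearly with the regret paid. This linearity prevents a gain from concentrating effort in a few epochs.

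### 3.2 Algorithm & Theoretical Guarantees

Algorithm 1 uses two routines from Appendix B. ELIMINATE is a phased elimination method that returns a region of nearly optimal latent points. MESH selects at most $Kk^d$ points of that region, where $K=\tilde O(1)$. One of them improves on the region's accuracy by a factor $\tilde O(k^{-2})$, even if the region is thin, curved or disconnected.

> **Algorithm 1: Archive and Exploit**
>
> Set $k=\lfloor\sqrt\rho\rfloor$ and $J=\lceil4K\Lambda L/\rho\rceil$. For $i=0,1,\dots$, treat the block of epochs $2^i\le\ell<2^{i+1}$, $\ell\le L$, as follows.
>
> 1. In each of its first $J$ epochs (all of them, if it has fewer):
>    - Run ELIMINATE on $\mathcal Z$ for $\lfloor q/2\rfloor$ queries, and apply MESH to the result.
>    - Decode independent uniform draws from the mesh. Evaluate the first $\lceil q/2\rceil$ structures and archive the first $\lceil m/2\rceil$.
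> 2. If epochs remain, let $\ell_0$ be the first. Call the entries archived in this block the *pool*. Run ELIMINATE once, through the rest of the block, on the pool's codes from epoch $\ell_0$. When it requests $e_{\ell_0}(x)$ during epoch $\ell$, query $e_\ell(x)$.

For $m\le q$, only evaluated structures are archived. The choice of $J$ balances the exploration cost $J\sqrt q$ against the exploitation cost $Bq^{-1/2}(Jm)^{-2/d}$.

**Theorem 2.** *Let $q\ge2$. Under Assumptions 1–3, Algorithm 1 has*

$$\mathbb E\,\mathrm{Reg}=\tilde O\big(\sqrt B+\Gamma+U\big).$$

*Against sorting trainers, replacing step 2 by queries of the pool's code nearest the origin gives $\tilde O(\sqrt q+\Gamma+U)$.*

## 4 Consequences

Let $\mathfrak R$ be the minimax expected regret under Assumptions 1–3, and let $\mathfrak R_{\rm sort}$ be the same quantity for sorting trainers. Appendix C proves the two corollaries below.

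### 4.1 DML Does Not Remove the Cost of Retraining

**Corollary 1.** *Let $d,q\ge2$.*

*(a) If $q\ge\min\{L,\rho^2\}$, then $\mathfrak R=\tilde\Theta(\sqrt B+\Gamma+U)$.*

*(b) If $q\ge\min\{L^2,\rho^2\}$, then $\mathfrak R_{\rm sort}=\tilde\Theta(\sqrt q+\Gamma+U)$.*

Sorting lowers $\sqrt B$ to $\sqrt q$ by revealing the best archived structure. It leaves $\Gamma$, the cost of getting a good structure into the archive, unchanged.

The schedule of [1] has $q=L^2$, so both parts apply. With $N=B$ and exact recovery, both regrets are $\tilde\Theta(B^{2/3-2/(d+2)})$ for every $d\ge10$.

### 4.2 The Best Retraining Period

**Corollary 2.** *Let $d\ge2$, and let $\Upsilon$ be fixed and summable with $\Upsilon(1)>0$. Allow constants to depend on $\Upsilon$, and put*

$$T=\max\big\{\sqrt B,\ (B/\rho)^{2/3}\big\}.$$

*Every schedule has $\mathfrak R=\tilde\Omega(T)$, and a schedule with $2\le q=\Theta(T)$ has $\mathfrak R=\tilde O(T)$. If $\rho\le B^{1/4}$, both statements also hold for $\mathfrak R_{\rm sort}$.*

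For $N=B$, the exponent of $T$ is $\max\{\frac12,\frac23\cdot\frac d{d+2}\}$, and $\rho\le B^{1/4}$ means $d\ge6$. The table includes the dimensions 25 and 56 of the expression and molecule tasks in [1].

| Latent dimension | 2 to 6 | 10 | 25 | 56 |
|---|---|---|---|---|
| Best exponent from (1) | 0.667 | 0.667 | 0.667 | 0.667 |
| Best possible exponent | 0.500 | 0.556 | 0.617 | 0.644 |

Unlabelled structures help slowly: regret $\tilde O(\sqrt B)$ requires $N=\tilde\Omega(B^{(d+2)/8})$. These statements are asymptotic for fixed $d$.

## 5 Related Work

**Latent Space BO:** Weighted retraining is due to Tripp et al. [3], and our regret and recovery assumption are those of Grosnit et al. [1]. Chu et al. [5] invert the retrained decoder to obtain codes that reconstruct old data. Assumption 3 is an idealisation of their method. Long et al. [6] bound simple regret for a fixed VAE and leave the analysis of retraining open.

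**Lower Bounds for Kernel Bandits:** For a fixed squared exponential objective, minimax regret is $\sqrt B$ up to logarithms [7], and recent work sharpens the logarithms [8, 9]. For objectives that switch $L-1$ times, Cai and Scarlett [10] obtain $\Omega(\sqrt{LB})$ at every Matérn smoothness by concatenating independent problems. That argument is unavailable here, since the archive links the epochs, and Theorem 2 beats that rate. In contrast to these rates, our exponent depends on $d$ although the latent objectives are analytic.

**Techniques:** Balancing the number of sampled candidates against their quality is familiar from bandits with infinitely many arms [11], where the sampling distribution is given. Here it must be constructed. The link between regret and information at a quadratic optimum appears in [12, 13], and our Lemma 3 uses a small-ball analogue of the van Trees inequality employed in [13]. ELIMINATE combines barycentric spanners [14] with elimination under misspecification [15]. Meshes for polynomial optimisation on convex bodies are studied in [16]. Our mesh for semialgebraic regions draws on Yomdin's method of integrating a small gradient along short semialgebraic paths [17].

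## 6 Conclusion

We have identified the cost of retraining in the protocol above, including the best retraining period. For a fixed schedule with $q<\min\{L,\rho^2\}$, our bounds need not match.

The lower bound limits what follows from smoothness, recovery, alignment and sorting. We do not claim that training a particular network produces our hard decoders, and we do not cover optimisers that inspect network weights. The requirement to evaluate through the current decoder, which is part of the regret in [1], is essential: a stored decoder with exact recovery would reduce the problem to ordinary BO. In the worst case, therefore, an old decoder is worth polynomially more than all the data evaluated through it.

## References

[1] A. Grosnit et al. High-dimensional Bayesian optimisation with variational autoencoders and deep metric learning. arXiv:2106.03609, 2021.

[2] R. Gómez-Bombarelli et al. Automatic chemical design using a data-driven continuous representation of molecules. *ACS Central Science*, 2018.

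[3] A. Tripp, E. Daxberger, J. M. Hernández-Lobato. Sample-efficient optimization in the latent space of deep generative models via weighted retraining. NeurIPS, 2020.

[4] N. Maus et al. Local latent space Bayesian optimization over structured inputs. NeurIPS, 2022.

[5] J. Chu, J. Park, S. Lee, H. J. Kim. Inversion-based latent Bayesian optimization. NeurIPS, 2024.

[6] L. Long, C. Cartis, P. Fink Shustin. Nonlinear dimensionality reduction techniques for Bayesian optimization. arXiv:2510.15435.

[7] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[8] S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940.

[9] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

[10] X. Cai, J. Scarlett. Lower bounds for time-varying kernelized bandits. AISTATS, 2025.

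[11] Y. Wang, J.-Y. Audibert, R. Munos. Algorithms for infinitely many-armed bandits. NeurIPS, 2008.

[12] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[13] N. B. Keskin, A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research*, 2014.

[14] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[15] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

[16] F. Piazzon, M. Vianello. Markov inequalities, Dubiner distance, norming meshes and polynomial optimization on convex bodies. *Optimization Letters*, 2019.

[17] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[18] H. Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation*, 2010.

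[19] R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 1993.

[20] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

## Appendix A: Proof of Theorem 1

We first construct the latent objectives. We then bound the chance of locating their optimum in one epoch, and sum over epochs. The last subsection treats richer access.

### A.1 The Hard Latent Objectives

We use the orthonormal basis of $\mathcal H$ given in [18]:

$$e^{-|z|^2/2\lambda^2}\,\frac{z^\alpha}{\lambda^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d.\tag{2}$$

Let $w(z)$ be $e^{-|z|^2/2\lambda^2}$ times a Taylor polynomial of $e^{|z|^2/2\lambda^2}$ at the origin. Then $w(0)=1$ and $w\le1$. Moreover, $w\to1$ in $C^1(\mathcal Z)$ as the degree grows. Write $\bar z$ for the mean of the coordinates, and define

$$R_a(z)=w(z)\big(a+(1-a)\bar z\big),\qquad0\le a\le\tfrac12.$$

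Fix the degree so large that, throughout $\mathcal Z$, we have $w\ge\frac12$ and

$$(1-\delta)\frac{1-a}d\le\partial_iR_a\le(1+\delta)\frac{1-a}d\qquad\text{for all }i,a.\tag{3}$$

Put $H=w(1,\dots,1)\in[\frac12,1]$. By (3), $R_a$ takes values in $[a,H]$ and maps the main diagonal bijectively onto this interval.

Write $z=(z',z'')$ with $z'=(z_1,z_2)$. Let $v(z)=(z_1-z_2)^2$ and $\kappa=1/(4d)$. Take parameters $0<\epsilon\le1$ and $0<\Delta\le\kappa/100$. For

$$\theta\in\Theta=[0.95,1]\times[0,0.05]\times[0,1]^{d-2},$$

define

$$Q_\theta(z)=|z'-\theta'|^2+\epsilon|z''-\theta''|^2,$$

$$G_\theta(z)=\kappa\,w(z)\,v(z)\,Q_\theta(z)+\Big(1-\frac{v(z)}{v(\theta)}\Big)^2R_\Delta(z).$$

**Lemma 1.** *Put $r=\sqrt{8\Delta/\kappa}<1$. For $\theta\in\Theta$ and $z\in\mathcal Z$:*

*(a) $0\le G_\theta(z)\le H$ and $G_\theta(\theta)=0$. If $z_1=z_2$, then $G_\theta(z)=R_\Delta(z)$.*

*(b) If $G_\theta(z)<\Delta$, then $|z'-\theta'|\le r$ and $|z''-\theta''|\le r/\sqrt\epsilon$.*

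*(c) $|\nabla_{\theta'}G_\theta(z)|^2\le CG_\theta(z)$.*

*(d) Changing $\theta''$ changes $G_\theta(z)$ by at most $\epsilon$.*

*(e) For a constant $c_0\in(0,1]$, all the functions $c_0G_\theta$ and $c_0R_a$ have $\mathcal H$-norm at most $A$.*

*Proof.* Write $v=v(z)$ and $s=v/v(\theta)$. Since $0.81\le v(\theta)\le1$, we have $v\le s\le1.25v$. Hence

$$1-3v\le(1-s)^2\le1-v/2.$$

(a) Since $Q_\theta\le d$, we get $G_\theta\le v/4+(1-v/2)H\le H$. The other claims are immediate.

(b) If $v\le\frac14$, then $|z'-\theta'|^2\ge(0.9-0.5)^2/2=0.08$. In that case $G_\theta\ge0.04\kappa v+(1-3v)\Delta\ge\Delta$. So $G_\theta<\Delta$ forces $v>\frac14$, which gives $\kappa Q_\theta/8\le G_\theta<\Delta$.

(c) The squared gradient of the first summand is $4(\kappa wv)^2|z'-\theta'|^2\le4\kappa wvQ_\theta$. That of the second is $4(1-s)^2R_\Delta^2|\nabla_{\theta'}s|^2\le C(1-s)^2R_\Delta$.

(d) Only $Q_\theta$ changes, and it changes by at most $\epsilon d$.

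(e) Each function is $e^{-|z|^2/2\lambda^2}$ times a polynomial whose degree and coefficients are bounded independently of $\theta,\epsilon,\Delta,a$. Apply (2). ∎

### A.2 Locating the Optimum in One Epoch

**Lemma 2.** *Let $h:\mathbb R^2\to\mathbb R$ be Lipschitz and vanish outside $[0,1]^2$. For $a\in[0,1]^2$ and $0<r\le1$,*

$$\int_{|b-a|\le r}h(b)^2\,db\le r^2\log(2/r)\int|\nabla h|^2.$$

*Proof.* The function vanishes at distance 2 from $a$. For almost every unit vector $\omega$, Cauchy–Schwarz gives

$$h(a+s\omega)^2\le\Big(\int_s^2|\nabla h(a+t\omega)|\,dt\Big)^2\le\log(2/s)\int_0^2|\nabla h(a+t\omega)|^2\,t\,dt.$$

Integrate against $s\,ds\,d\omega$, and use $\int_0^rs\log(2/s)\,ds=\frac{r^2}2\log\frac2r+\frac{r^2}4\le r^2\log\frac2r$. ∎

Give $\theta'$ the density $\mu(\theta')=1600\sin^2(20\pi\theta_1)\sin^2(20\pi\theta_2)$ on its square, and let $\theta''$ be independent and uniform. Extended by zero, $\sqrt\mu$ is Lipschitz.

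**Lemma 3.** *Suppose $q\epsilon^2\le\sigma^2/(8\Lambda)$, and draw $\theta$ from this prior. A procedure adaptively chooses $z_1,\dots,z_q\in\mathcal Z$, observes $y_t=-c_0G_\theta(z_t)+\xi_t$ with independent $\mathcal N(0,\sigma^2)$ noise, and outputs $n$ points of $\mathcal Z$. Let $W=\mathbb E\sum_tG_\theta(z_t)$. The probability that some output has $G_\theta<\Delta$ is at most*

$$Cn\,\epsilon\,(\Delta/\epsilon)^{d/2}\log(1/\Delta)\,(1+W)+\frac1{4B}.$$

*Proof.* The bound is affine in $W$, so we may condition on the procedure's randomness and take it to be deterministic. Let $\mathbb P_\theta$ be the law of $y=(y_1,\dots,y_q)$, with density $p_\theta$.

*The steep directions.* For fixed $\theta''$ and $y$, put $h(\theta')=\sqrt{\mu(\theta')p_\theta(y)}$. Taking gradients in $\theta'$,

$$4\int|\nabla h|^2\,d\theta\,dy=\mathbb E\Big|\nabla\log\mu(\theta')-\frac{c_0}{\sigma^2}\sum_t\xi_t\nabla G_\theta(z_t)\Big|^2\le C(1+W).$$

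The cross terms vanish because $\xi_t$ is centred given $\theta$ and the past. Lemma 1(c) bounds the squares in the sum. For any output $\hat z=\hat z(y)$, apply Lemma 2 with centre $\hat z'(y)$ and integrate over $\theta''$ and $y$. This gives

$$\mathbb P\big(|\hat z'-\theta'|\le r\big)\le Cr^2\log(2/r)\,(1+W).\tag{4}$$

*The flat directions.* Let $\tilde\theta=(\theta',\tilde\theta'')\in\Theta$. Under $\mathbb P_\theta$,

$$\log\frac{p_\theta}{p_{\tilde\theta}}=\sum_t\frac{b_t\xi_t}{\sigma^2}+\sum_t\frac{b_t^2}{2\sigma^2},$$

where $b_t$ is predictable and $|b_t|\le\epsilon$ by Lemma 1(d). The second sum is at most $\frac12$. The first is sub-Gaussian with variance proxy $1/(8\Lambda)$, so it exceeds $\frac12$ with probability at most $e^{-\Lambda}$. Thus every event $E$ satisfies

$$\mathbb P_\theta(E)\le e\,\mathbb P_{\tilde\theta}(E)+\frac1{4B}.$$

Take $E$ to be the event that some output satisfies both conclusions of Lemma 1(b) for $\theta$. Average over $\theta$ and an independent uniform $\tilde\theta''$. On the right, $\tilde\theta$ has the prior law and $\theta''$ is independent of $(\tilde\theta,y)$. For each output, the probability is therefore at most the bound (4) times $(2r/\sqrt\epsilon)^{d-2}$. Sum over the outputs and substitute $r^2=8\Delta/\kappa$. ∎

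### A.3 Summing over Epochs

Take $\mathcal X=[-1,0]$, $f(x)=x$ and $x^\star=0$. For a small constant $c_1\le\kappa/100$, set

$$\epsilon=\frac{\min\{1,\sigma\}}{\sqrt{8\Lambda\max\{q,\rho^2\}}},\qquad u=\frac{c_1}{\rho\sqrt\Lambda},\qquad\Delta=\epsilon u.$$

Call an epoch *hard* if every archive entry at its start has value at most $-c_0\Delta$.

- In a hard epoch, the trainer draws a fresh $\theta$ from the prior and decodes $z$ to $-c_0G_\theta(z)$. The code of an entry $x$ is the diagonal point where $-c_0R_\Delta=x$.
- In any other epoch, it decodes $z$ to $-c_0R_0(z)$. The code of $x$ is the diagonal point where $-c_0R_0=x$.

All decoded values lie in $[-c_0H,0]$, so these codes exist. They decode exactly, by Lemma 1(a). The maximiser is decoded at $\theta$ or at the origin. Lemma 1(e) gives Assumption 1, and (3) shows that the trainer is sorting. The published codes do not depend on the current $\theta$.

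Let $W$ now be the expected sum of $G_\theta$ over all queries in hard epochs, so that $\mathbb E\,\mathrm{Reg}\ge c_0W$. We claim that $W\ge B\Delta/2$. We may assume $W\le B\Delta$.

Fix $t\le q$. The *candidates* of an epoch are its $t$-th query and the latent points that produced its new archive entries. There are at most $m+1$ of them. Apply Lemma 3 in each hard epoch, conditionally on the entire past, and sum. The probability that some candidate in some hard epoch has $G_\theta<\Delta$ is at most

$$C(m+1)\,\epsilon u^{d/2}\log(1/\Delta)\,(L+W)+\tfrac14\ \le\ C\log(1/\Delta)\big(N\epsilon u^{d/2}+Nq\epsilon^2u^{d/2+1}\big)+\tfrac14.$$

We have $N=\rho^{d/2+1}$, $\rho\epsilon\le\Lambda^{-1/2}$, $q\epsilon^2\le\Lambda^{-1}$ and $d\ge2$. Hence each term in the last bracket is at most $c_1/\Lambda$. Also $\log(1/\Delta)\le C\Lambda\log(e/c_1)$, with $C$ independent of $c_1$. For small $c_1$, the probability is therefore at most $\frac12$.

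On the complementary event, all epochs are hard by induction, and the $t$-th query of each has $G_\theta\ge\Delta$. These queries contribute at least $L\Delta/2$ to $W$. Summing over $t$ proves the claim. Finally,

$$B\Delta=\frac{c\,B}{\Lambda\rho\max\{\sqrt q,\rho\}}=\frac c\Lambda\min\{\Gamma,B/\rho^2\}.$$

This proves the first assertion of Theorem 1.

### A.4 Visible Structures & Free Calls

We rename the structures so that seeing them reveals nothing. Draw independent $\theta^1,\dots,\theta^L$ in advance. Add to $\mathcal X$ a token $[\ell,z]$ for each epoch and each $z\in\mathcal Z$, with $f([\ell,z])=-c_0G_{\theta^\ell}(z)$.

Where the decoder of A.3 would return the number $a$, the new decoder follows the first applicable rule:

1. If an archived structure has value $a$, return it.
2. If the epoch is not hard, or $z_1=z_2$, or $a=0$, return $a$.
3. Return $[\ell,z]$.

The encoder sends archived structures to their diagonal codes, tokens $[\ell,z]$ of the current epoch to $z$, and everything else to the origin. The latent objectives are unchanged.

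Reveal $\theta^1,\dots,\theta^{\ell-1}$ at the start of epoch $\ell$. This does not affect A.3, which conditions on the entire past. In a hard epoch, the optimiser can then compute all answers of earlier networks, of the current encoder, and of the current decoder on $\{z_1=z_2\}$.

For $z_1\ne z_2$, the map $\theta\mapsto G_\theta(z)$ is a non-constant rational function. Distinct such points $z$ give distinct functions. Indeed, the second summand of $G_\theta$ stays bounded as $\theta\to\infty$ along a generic ray, and the quadratic and linear coefficients of the first summand determine $z$. Equality of such a function with a given constant, or with another such function, therefore holds only on a null set of $\theta$.

Simulate the hard epoch by answering every current decoder call with $z_1\ne z_2$ by its token. The simulation receives no information about $\theta^\ell$ except labels. Given its transcript, $\theta^\ell$ has a density. So almost surely the values of its finitely many distinct tokens differ from each other, from zero, from the archived values, and from the values of its calls on $\{z_1=z_2\}$.

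The simulated and real epochs thus coincide almost surely. By induction, distinct archived structures have distinct values, so rule 1 gives exact alignment. The argument of A.3 applies to the simulation and completes the proof. ∎

## Appendix B: Proof of Theorem 2

We reduce to polynomials, analyse the two routines, and then bound the regret in each block.

### B.1 Elimination

By (2) and Cauchy–Schwarz, a function of $\mathcal H$-norm at most $A$ extends to an entire function bounded by $C$ on the complex polydisc of radius 2. Its Taylor coefficients are at most $C2^{-|\alpha|}$ in modulus. Hence each $F_\ell$ is within $1/B$, on $\mathcal Z$, of a polynomial $P_\ell$ of degree at most $p=\lceil C\Lambda\rceil$. Put $D=\binom{p+d}d$.

Every non-empty compact $S$ has at most $D$ nodes $a_j\in S$ and polynomials $\psi_j$ of degree at most $p$ such that, on $S$,

$$|\psi_j|\le1\qquad\text{and}\qquad P=\sum_jP(a_j)\psi_j\quad\text{whenever }\deg P\le p.\tag{5}$$

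To see this, take a basis of the restrictions to $S$, and choose nodes maximising the absolute interpolation determinant. Cramer's rule bounds the resulting Lagrange basis by 1.

**Lemma 4.** *Let a non-empty compact $S_0\subseteq\mathcal Z$, an integer $1\le n\le B$ and $\zeta\ge0$ be given. Let $P$ be an unknown polynomial of degree at most $p$, with $|P|\le2$ on $S_0$ and $P^\star=\max_{S_0}P$. Suppose that, given the past, a query at $z$ has mean within $\zeta$ of $P(z)$ and is sub-Gaussian about that mean with variance proxy $1+\sigma^2$.*

*There is a routine ELIMINATE that makes $n$ queries $z_t\in S_0$ and returns a non-empty set $S$, cut out of $S_0$ by at most $\Lambda$ non-strict polynomial inequalities of degree at most $p$. With probability at least $1-B^{-2}$:*

*(a) $\sum_t(P^\star-P(z_t))=\tilde O(\sqrt n+n\zeta)$;*

*(b) $P^\star-P=\tilde O(n^{-1/2}+\zeta)$ on $S$;*

*(c) $S$ contains a neighbourhood in $S_0$ of every maximiser of $P$ on $S_0$.*

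*Proof.* In phase $i=0,1,\dots$, query each node (5) of $S_i$ exactly $4^i$ times. Let $\bar y_j$ be the averages, and put

$$\hat P_i=\sum_j\bar y_j\psi_j,\qquad\beta_i=D\big(\zeta+C2^{-i}\sqrt\Lambda\big),\qquad S_{i+1}=\Big\{z\in S_i:\hat P_i(z)\ge\max_{S_i}\hat P_i-3\beta_i\Big\}.$$

Stop after $n$ queries. If $I$ phases were completed, return $S_I$. Note that $4^I\le4n$ and $n<D4^{I+1}$. In particular $I\le\Lambda$.

There are at most $B$ averages. For large $C$, martingale concentration and (5) give $|\hat P_i-P|\le\beta_i$ on $S_i$ in all completed phases, with probability at least $1-B^{-2}$.

On this event, a maximiser $z^\star\in S_i$ has $\hat P_i(z^\star)\ge\max_{S_i}\hat P_i-2\beta_i$. Continuity and induction give (c). Each $z\in S_{i+1}$ has $P^\star-P(z)\le5\beta_i$. This also holds for $i=-1$, because $5\beta_{-1}\ge4$. Taking $i=I-1$ gives (b). Phase $i\le I$ has at most $D4^i$ queries, each losing at most $5\beta_{i-1}$. Their total loss is at most $5Dn\zeta+CD^2\sqrt\Lambda\,2^I$, which gives (a). ∎

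### B.2 A Second-Order Mesh

We use the following facts about $n$ real polynomials of degree at most $p$ in at most $d$ variables. The constants depend only on $d$.

- **(F1)** They realise at most $(Cnp)^d$ sign vectors in $\{-,0,+\}^n$ [19].
- **(F2)** A set defined by sign conditions on them has at most $(2np)^C$ connected components [20, Chapter 7].
- **(F3)** Two distinct points in one component are joined within it by a simple semialgebraic arc. The arc lies in a set of dimension one defined by at most $(2np)^C$ polynomials of degree at most $(2np)^C$. This is the roadmap theorem with quantifier elimination in a fixed number of variables [20, Chapters 14–16].

**Lemma 5.** *Let $s,p,k\ge1$ be integers. Let $S\ne\emptyset$ be cut out of $\mathcal Z$ by at most $s$ non-strict polynomial inequalities of degree at most $p$. With $K=(2sp)^C$, there is a non-empty $\mathcal M\subseteq S$ of size at most $Kk^d$ with the following property. If $\deg P\le p$ and $S$ contains a neighbourhood in $\mathcal Z$ of a maximiser $z^\star$ of $P$ on $\mathcal Z$, then*

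$$P(z^\star)-\max_{\mathcal M}P\le\frac K{k^2}\Big(P(z^\star)-\min_SP\Big).$$

*Proof.* Put into $\mathcal M$ one arbitrary point of $S$ and all vertices of $\mathcal Z$ that lie in $S$. Next consider each face $E$ of positive dimension, including $\mathcal Z$ itself, such that $S\cap E$ has interior in the affine hull of $E$. Work in the free coordinates of $E$.

Let $\psi=(\psi_j)$ be the basis (5) for $S\cap E$. Since this set has interior, $\psi$ spans all polynomials of degree at most $p$ on the affine hull, including the coordinates. Its Jacobian $V(z)$ therefore has full column rank everywhere. Let

$$\Pi(z)=V(V^\top V)^{-1}V^\top$$

be the orthogonal projection onto its column space. The entries of $\Pi$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2dp$, with positive denominator $\det(V^\top V)$.

Partition $S\cap E$ into cells on which all the integers $\lfloor k\psi_j\rfloor$ and $\lfloor k\Pi_{ij}\rfloor$ are constant. After clearing denominators, these integers are determined by the signs of $O(D^2k)$ polynomials. By (F1), there are at most $(CD^2kp)^d$ non-empty cells.

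An individual cell is defined by only $O(s+D^2)$ inequalities. By (F2), it has at most $(2sp)^C$ components, independently of $k$. Add one point of each component to $\mathcal M$. There are at most $3^d$ faces, so the size bound follows.

Now fix $P$ and $z^\star$, and put $\omega=P(z^\star)-\min_SP$. If $z^\star$ is a vertex, it lies in $\mathcal M$. Otherwise it is in the relative interior of one of the faces $E$ above. On that face, (5) gives

$$P-P(z^\star)=b^\top\psi,\qquad|b_j|\le\omega.$$

The gradient along $E$ vanishes at $z^\star$. Thus $b^\top V(z^\star)=0$, and so $b^\top\Pi(z^\star)=0$.

Let $z$ be the mesh point in the component of the cell containing $z^\star$. If $z\ne z^\star$, join them by an arc from (F3). On the one-dimensional set containing the arc, all but finitely many level sets of $\psi_j$ are finite. By (F2), those have at most $(2sp)^C$ points. Along the arc, $\psi_j$ stays in an interval of length $1/k$. Integrating the number of preimages over this interval bounds the total variation of $\psi_j$ by $(2sp)^C/k$.

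The arc is piecewise smooth, and $d\psi=\Pi\,d\psi$ along it. Each entry of $\Pi$ is within $1/k$ of its value at $z^\star$. Therefore

$$|dP|=\big|b^\top(\Pi-\Pi(z^\star))\,d\psi\big|\le\frac{D\omega}k\sum_j|d\psi_j|.$$

Integration gives $|P(z)-P(z^\star)|\le D^2(2sp)^C\omega/k^2$. Since $D\le(2p)^d$, the lemma follows. ∎

MESH returns this set with $s=\lceil\Lambda\rceil$, so $K=\tilde O(1)$.

### B.3 Regret of Algorithm 1

Since $|f|\le1$, labels satisfy the sub-Gaussian condition of Lemma 4. Each call of ELIMINATE uses only labels drawn after its target polynomial is fixed, so the trainer's dependence on earlier noise is harmless. There are at most $L$ calls, and all succeed with probability at least $1-1/B$.

Fix block $i$ and write $\Upsilon_i=\Upsilon(2^i)$.

**Exploration:** Use Lemma 4 with $P=P_\ell$ and $\zeta=1/B$. Assumption 2 gives $\max F_\ell\ge f(x^\star)-2\Upsilon_i$. By Lemma 4(a) and (b), a successful exploration epoch has regret at most $2q\Upsilon_i+\tilde O(\sqrt q)$. Since $J\sqrt q=\tilde O(\sqrt q+\Gamma)$, exploration in the block costs

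$$\tilde O\big(\sqrt q+\Gamma+2^iq\Upsilon_i\big).$$

**Quality of the Pool:** Suppose the block reaches step 2. We have $k^{-2}\le4/\rho$. By Lemmas 4 and 5, the mesh of each successful epoch contains a point $z$ with

$$f(x^\star)-F_\ell(z)\le\gamma_i:=2\Upsilon_i+\frac2B+\frac{C\Lambda^C}{\rho\sqrt q}.$$

The gap $f(x^\star)-f(x)$ is non-negative. By Markov's inequality, a structure decoded at $z$ has gap at most $2\gamma_i$ with probability at least $\frac12$. Each archived draw in a successful epoch thus has such a gap with conditional probability at least $1/(2Kk^d)$. The pool has size

$$J\lceil m/2\rceil\ge2K\Lambda N/\rho=2K\Lambda\rho^{d/2}\ge2K\Lambda k^d.$$

Hence the probability that all exploration calls succeed but the pool has no structure of gap at most $2\gamma_i$ is at most $e^{-\Lambda}$.

**Exploitation:** Let $n\le\min\{B,2^iq\}$ queries remain. Let $S_0$ be the set of the pool's codes in epoch $\ell_0$, and choose one pool entry for each distinct code. By Assumption 3,

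$$|F_\ell(e_\ell(x))-f(x)|\le2\Upsilon_i$$

for every pool entry $x$ and every $\ell\ge\ell_0$. Lemma 4 therefore applies with $P=P_{\ell_0}$ and $\zeta=4\Upsilon_i+1/B$. If the pool has a structure of gap at most $2\gamma_i$, then $\max_{S_0}P_{\ell_0}\ge f(x^\star)-2\gamma_i-\zeta$. Exploitation then costs at most

$$n(2\gamma_i+2\zeta)+\tilde O(\sqrt n+n\zeta)=\tilde O\big(\sqrt B+\Gamma+2^iq\Upsilon_i\big).$$

For a sorting trainer, the code nearest the origin belongs to a best pool entry. Querying it costs at most $n(2\gamma_i+2\Upsilon_i)=\tilde O(1+\Gamma+2^iq\Upsilon_i)$.

There are $O(\Lambda)$ blocks, and monotonicity of $\Upsilon$ gives $\sum_i2^iq\Upsilon_i\le2U$. The exceptional events have total probability $O(\Lambda/B)$, and $\mathrm{Reg}\le2B$ always. Summing proves both assertions. ∎

## Appendix C: Proofs of the Corollaries

**Lemma 6.** *$\mathfrak R\ge c\sqrt B/\Lambda$, and $\mathfrak R\ge\mathfrak R_{\rm sort}\ge c\max\{\sqrt q/\Lambda,\,U\}$.*

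*Proof.* Apply A.3 with one epoch of length $n$ and $m=1$. Then $\rho=1$, and we obtain a random decoder that forces regret $c\sqrt n/\log(4n)$ in $n$ queries.

For the first bound, take $n=B$ and keep this decoder in all epochs. Give each archive entry the latent point that produced it as its code. These codes decode exactly and carry no new information. For the bound $\sqrt q/\Lambda$, take $n=q$ in the first epoch, and afterwards use $-c_0R_0$ with diagonal codes.

For the bound $U$, keep $\mathcal X=[-1,0]$ and put $a_\ell=\Upsilon(\ell)/2$. Decode $z$ to $-c_0R_{a_\ell}(z)$ and use diagonal codes. These exist because $a_\ell$ is non-increasing. If $a_\ell=0$, the origin decodes to $x^\star$.

If $a_\ell>0$, alter the decoder at one secret point $z$, drawn uniformly from $\{z\in\mathcal Z:\bar z\le a_\ell\}$. There it returns $-1$ with probability $c_0R_{a_\ell}(z)\le\Upsilon(\ell)$, and $x^\star=0$ otherwise. This leaves $F_\ell$ unchanged and gives Assumption 2. Almost surely the secret point is neither a code nor a point chosen by the optimiser. The trainer is therefore admissible and sorting, and $\mathrm{Reg}\ge c_0q\sum_\ell a_\ell=c_0U/2$. ∎

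**Proof of Corollary 1.** Theorem 2 gives the upper bounds. Lemma 6 gives every term of the lower bounds except $\Gamma$. If $q\ge\rho^2$, Theorem 1 supplies that term, since its instance is admissible for every $\Upsilon$. Otherwise $\Gamma=L\sqrt q/\rho<L$. In case (a) we then have $L\le\sqrt B$, and in case (b) we have $L\le\sqrt q$, so $\Gamma$ is dominated by another term. ∎

**Proof of Corollary 2.** Here $U=\Theta(q)$. If $q=\Theta(T)$, then $\Gamma=O((B/\rho)^{2/3})$, and Theorem 2 gives the upper bound.

If $\rho>B^{1/4}$, then $T=\sqrt B$, and Lemma 6 gives the lower bound. Otherwise $T=(B/\rho)^{2/3}\le B/\rho^2$. In that case every schedule satisfies

$$\max\{q,\Gamma\}\ge(q\Gamma^2)^{1/3}=T.$$

If $q\ge T$, use the bound $cU$ of Lemma 6. If $\Gamma\ge T$, use Theorem 1. Both bounds hold for sorting trainers. ∎
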